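# When the Goldstein–Price Algorithm Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldstein and Price asserted that their finite-difference Newton algorithm converges globally on strongly convex $C^2$ functions. It is shown that, among functions on $E_n$, $n\ge2$, whose Hessians lie everywhere between $\omega I$ and $LI$, convergence is guaranteed exactly when $L/\omega\le(\sqrt n+1)/(\sqrt n-1)$. Above this threshold, for any values of the algorithm's two parameters, there is a $C^\infty$ function on which the iterates converge to a non-stationary point from every start outside the unit ball, whichever admissible step lengths are chosen. This failure survives small $C^2$ perturbations.

Symmetrizing the difference matrix and testing it for positive definiteness does not move the threshold. With these safeguards, a difference increment that is a function of the length of the previous search direction guarantees convergence for all $L/\omega$ if and only if it tends to zero as that length tends to infinity.

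---

The algorithm of Goldstein and Price [1] approximates the Hessian by differences of gradients, with an increment proportional to the length of the previous search direction. The increment is thus expected to become small because the method converges, and the method to converge because the increment becomes small. This note asks for which functions that feedback can be trusted. The answer is a sharp bound on the condition number, and beyond that bound the theorem of [1] is false.

Throughout, $n\ge2$, $r>0$ and $0<\delta<\frac12$. As in [1], $[\cdot,\cdot]$ is the inner product of $E_n$, $I_j$ is the $j$th column of the identity, and $H$ is the Hessian of $f$. Matrix norms are spectral. Let $\mathcal F_\kappa$ be the class of $f\in C^2(E_n)$ such that $\omega I\le H(x)\le LI$ for all $x$, with constants $0<\omega\le L\le\kappa\omega$. Denote the minimizer of $f$ by $z$, and put

$$\alpha=\frac1{\sqrt n},\qquad \kappa_n=\frac{1+\alpha}{1-\alpha},\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$

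Then $\kappa>\kappa_n$ is equivalent to $\rho>\alpha$.

Let $Q(x,\theta)$ be the matrix with columns $(\nabla f(x+\theta I_j)-\nabla f(x))/\theta$. Iteration $k$ of the algorithm is as follows.

1. If $k=0$, put $\phi_0=\nabla f(x^0)$. Otherwise put $\theta_k=r\|\phi_{k-1}\|$ and $\phi_k=Q(x^k,\theta_k)^{-1}\nabla f(x^k)$, provided this vector exists and $[\nabla f(x^k),\phi_k]>0$. Failing that, put $\phi_k=\nabla f(x^k)$.

2. Let $s_k=[\nabla f(x^k),\phi_k]$ and
$$g(x^k,\gamma)=\frac{f(x^k)-f(x^k-\gamma\phi_k)}{\gamma s_k}.$$
Take $\gamma_k=1$ if $g(x^k,1)\ge\delta$. Otherwise take any $\gamma_k$ with $\delta\le g(x^k,\gamma_k)\le1-\delta$.

3. Put $x^{k+1}=x^k-\gamma_k\phi_k$.

Any sequence so produced is called a *run*. We disregard runs that reach $z$ in finitely many steps.

**Theorem 1.** *If $f\in\mathcal F_{\kappa_n}$, then every run converges superlinearly to $z$, and $\gamma_k=1$ for all large $k$.*

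**Theorem 2.** *Given $\kappa>\kappa_n$, $r$ and $\delta$, there is a $C^\infty$ function $f\in\mathcal F_\kappa$, equal to $\frac12\|x\|^2$ for $\|x\|\ge1$, such that every run with $\|x^0\|\ge1$ converges to a point where $\nabla f\neq0$. The same conclusion holds after adding to $f$ any $C^2$ function which, with its first two derivatives, is uniformly small enough.*

One might blame the weak test in step 1. Consider therefore the *safeguarded algorithm*, in which $Q$ is replaced by $\frac12(Q+Q^T)$ and the gradient direction is used whenever this matrix is not positive definite. We also allow any rule $\theta_k=\psi(\|\phi_{k-1}\|)$, where $\psi:(0,\infty)\to(0,\infty)$ is arbitrary.

**Theorem 3.** *For the safeguarded algorithm:*

*1) if $\kappa<\kappa_n$, or if $\psi(t)\to0$ as $t\to\infty$, then every run on every $f\in\mathcal F_\kappa$ converges to $z$;*

*2) if $\kappa>\kappa_n$ and $\psi(t)$ does not tend to $0$ as $t\to\infty$, then some $f\in\mathcal F_\kappa$ has a run which converges to a non-stationary point, although every $\gamma_k$ minimizes $f$ exactly along the search direction.*

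In particular, neither $\psi(t)=rt$ nor a capped rule $\psi(t)=\min(rt,1)$ is safe. A long direction must be answered by a short increment.

Newton's method with a line search is known to converge falsely on some functions [2], even strictly convex ones [3]. With the exact Hessian and the step rule above, this cannot happen in $\mathcal F_\kappa$. The closest result we know is the recent example of Liu, Wang, Wen, Yuan and Zhang [4], in which the Davidon–Fletcher–Powell method fails on a strongly convex function with Hessian close to $I$. It uses a chosen start, chosen Wolfe steps and a Hessian that is not Lipschitz. In Theorem 2 the function is smooth, and neither the start nor the steps need to be chosen. The proof of Theorem 3 uses a device also found in [4], that of prescribing an orbit and realizing it by disjoint corrections to $\frac12\|x\|^2$. We know of no earlier counterexample to the theorem of [1].

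Three lemmas are needed. The first is the standard descent argument, and the second combines a theorem of Wells with a familiar logarithmic cutoff. The third describes how the algorithm becomes trapped.

**Lemma 1.** Let $f\in\mathcal F_\kappa$, and take a run of either algorithm with arbitrary increments $\theta_k>0$. Then $s_k/\|\phi_k\|\to0$ and $x^{k+1}-x^k\to0$. If $\liminf\theta_k=0$, then $x^k\to z$. If $\theta_k\to0$, then $\gamma_k=1$ eventually and the convergence is superlinear.

*Proof.* By Taylor's theorem,

$$g(x^k,\gamma)=1-\frac{\gamma[\phi_k,\bar H\phi_k]}{2s_k},\tag{1}$$

where $\bar H$ is a weighted average of $H$ over the step. The columns of $Q$ have length at most $L$. Hence, with $M=\max(1,\sqrt nL)$, we have $\|Q\|\le M$, $\|\nabla f(x^k)\|\le M\|\phi_k\|$ and $s_k\le M\|\phi_k\|^2$.

Either $\gamma_k=1$, or (1) gives $\gamma_k\ge2\delta s_k/(L\|\phi_k\|^2)$. In both cases $f$ decreases by at least $\delta\gamma_ks_k\ge c\,s_k^2/\|\phi_k\|^2$, with $c>0$ fixed. Thus $s_k/\|\phi_k\|\to0$. Since $g(x^k,\gamma_k)>0$, (1) also gives $\|x^{k+1}-x^k\|\le2s_k/(\omega\|\phi_k\|)\to0$.

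The iterates lie in the compact set $S=\{f\le f(x^0)\}$. Along a subsequence with $\theta_k\to0$ we therefore have $Q-H(x^k)\to0$, so that eventually the Newton direction is used and $s_k\ge\frac\omega2\|\phi_k\|^2$. On this subsequence $\phi_k\to0$ and $\nabla f(x^k)\to0$. As $f(x^k)$ decreases, $x^k\to z$.

If $\theta_k\to0$, then $g(x^k,1)\to\frac12$ by (1). So eventually $\gamma_k=1$ and $x^{k+1}-z=Q^{-1}(Q-\tilde H)(x^k-z)$, where $\tilde H$ is the average of $H$ between $z$ and $x^k$. Here $Q-\tilde H\to0$. ∎

**Lemma 2.** Let finitely many distinct points $p_i$, numbers $a_i$ and vectors $b_i$ satisfy, for $i\ne j$,

$$\Big|a_j-a_i-\tfrac12[b_i+b_j,p_j-p_i]\Big|<\frac\rho4\|p_i-p_j\|^2-\frac1{4\rho}\|b_i-b_j\|^2.\tag{2}$$

Let $D_i$ be symmetric matrices with $\|D_i\|<\rho$. Then there is $h\in C^\infty(E_n)$ with $\sup\|\nabla^2h\|<\rho$ which near each $p_i$ equals

$$a_i+[b_i,x-p_i]+\tfrac12[x-p_i,D_i(x-p_i)].$$

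Moreover, any smooth $h$ with $\sup\|\nabla^2h\|<\rho$ can be changed outside a given ball, keeping this bound, so as to agree near infinity with a given quadratic whose Hessian has norm less than $\rho$.

*Proof.* Wells's theorem [5] (see also [6]) states that if the non-strict form of (2) holds with a constant $\rho'$, then some function on $E_n$ with $\rho'$-Lipschitz gradient has values $a_i$ and gradients $b_i$ at the $p_i$. We may take $\rho'<\rho$. Mollify this function, and restore the data by small smooth corrections. This gives a smooth interpolant with $\sup\|\nabla^2h\|<\rho$.

Next suppose that $h_1,h_2$ are smooth, with Hessians bounded by $\rho''<\rho$, and that

$$|h_1-h_2|\le C\|x-p\|^2,\qquad\|\nabla h_1-\nabla h_2\|\le C\|x-p\|$$

on the annulus $R\le\|x-p\|\le Re^\Lambda$. Put $\chi=\chi_0(\Lambda^{-1}\log(\|x-p\|/R))$, where $\chi_0$ decreases smoothly from $1$ to $0$ inside $(0,1)$. The first and second derivatives of $\chi$ are $O(\Lambda^{-1}\|x-p\|^{-1})$ and $O(\Lambda^{-1}\|x-p\|^{-2})$. Hence the Hessian of $\chi h_1+(1-\chi)h_2$ has norm at most $\rho''+O(1/\Lambda)$, which is less than $\rho$ for large $\Lambda$.

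This joins the interpolant to the prescribed quadratic in a tiny annulus about each $p_i$. It also joins any $h$ to any admissible quadratic in a distant annulus. ∎

By a *bump at $p$ of radius $t$ and slope $b$* we mean $\chi((x-p)/t)\,[b,x-p]$, where $\chi$ is now a fixed smooth function supported in the unit ball and equal to $1$ near $0$. A bump vanishes at $p$, has gradient $b$ near $p$, and has Hessian $O(\|b\|/t)$.

For $k\ge1$ call $(x^k,\theta_k)$ the *state* of the original algorithm. Where $Q$ is nonsingular, define the $C^1$ functions

$$\Phi(x,\theta)=Q(x,\theta)^{-1}\nabla f(x),\qquad s(x,\theta)=[\nabla f(x),\Phi(x,\theta)].$$

**Lemma 3.** Let $f\in\mathcal F_\kappa$. Suppose that at the state $(x^*,\theta^*)$ the matrix $Q$ is nonsingular, and that with $\phi=\Phi(x^*,\theta^*)$ we have there

$$s=0,\qquad\theta^*=r\|\phi\|>0,\qquad\frac{\partial\Phi}{\partial\theta}=0,\qquad\lambda:=\frac{[\nabla_xs,\phi]}{[\phi,H(x^*)\phi]}\in(0,\tfrac12).$$

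Then $(x^*,\theta^*)$ is in the closure of an open set $V$ such that every run whose state enters $V$ converges to a non-stationary point. The set $V$ depends on $f$ only through $\omega$ and the values of $f$ near $x^*$ and the points $x^*+\theta^*I_j$. Each point of $V$ has a neighborhood which keeps this property under small uniform $C^2$ perturbations of $f$.

*Proof.* Put $d(x,\theta)=\big|r\|\Phi\|-\theta\big|$ and $\mu=\min(\delta\lambda,\frac12-\lambda)$. Work in a small ball $U$ about $(x^*,\theta^*)$ on which $Q$ is nonsingular and $\|\Phi\|\ge\frac12\|\phi\|$.

Consider a state in the concentric half of $U$ at which $s>0$ and $s,d$ are small. The direction $\Phi$ is used, and by (1) the unit step is rejected. Every admissible step has the form

$$\gamma=\frac{c\,s}{[\Phi,\bar H\Phi]},\qquad2\delta\le c\le2-2\delta,$$

and for such $c$ we have $2\mu\le1-c\lambda\le1-2\mu$. Marking the next state by $+$, we have $\|x^+-x\|\le Cs$ and $|\theta^+-\theta|=d$. Also $d^+=r\big|\|\Phi^+\|-\|\Phi\|\big|$.

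The $\theta$-derivatives of $\Phi$ and $s$ vanish at the center of $U$. So, given $\eta>0$, the mean value theorem yields, for $U$ small enough,

$$|s^+-(1-c\lambda)s|\le\eta(s+d),\qquad d^+\le Cs+\eta d,\tag{3}$$

with $C$ independent of $\eta$. Let $K=2C/\mu$, and fix $\eta$ with $\eta(1+K)\le\mu$ and $\eta K\le C$. If $d<Ks$, then (3) gives

$$\mu s\le s^+\le(1-\mu)s,\qquad d^+<2Cs\le Ks^+.$$

Let $V$ consist of the states in the concentric quarter of $U$ with $0<s<s_0$ and $d<Ks$. For small $s_0$, induction shows that a run entering $V$ stays in the half ball, with $s$ positive and decreasing geometrically, and that its state moves a total distance of at most $(C+K)s_0/\mu$. It therefore converges, and at the limit $\nabla f=Q\Phi\ne0$.

By the implicit function theorem there is a $C^1$ curve $(x^*+t\phi,\theta(t))$ through $(x^*,\theta^*)$ on which $d=0$. Along it $s$ has the derivative $\lambda[\phi,H(x^*)\phi]>0$ at $t=0$. The curve thus lies in $V$ for small $t>0$.

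Finally, the argument uses only $\omega$, and bounds near the center on $H$, $\Phi$, $s$ and the first derivatives of $\Phi$ and $s$. These bounds can be taken with room to spare. They then persist under small $C^2$ perturbations, as do the strict inequalities defining $V$. ∎

**Proof of Theorem 1.**

Let $m=\frac12(L+\omega)$, so that $\|H/m-I\|\le\rho\le\alpha$. Let $E_t$ be the matrix with columns $(H(x+tI_j)/m-I)I_j$. Then

$$Q(x,\theta)=m(I+E),\qquad E=\frac1\theta\int_0^\theta E_t\,dt,\qquad\|E_t\|\le\sqrt n\,\rho\le1,\tag{4}$$

the last estimate coming from the Frobenius norm.

At $t=0$ all the columns come from one Hessian, so $\|E_0\|\le\alpha<1$. By uniform continuity there are $\tau\in(0,1]$ and $\sigma<1$ with $\|E_t\|\le\sigma$ for $x\in S$ and $t\le\tau$. Hence $1-\|E\|\ge(1-\sigma)\tau/\max(1,\theta)$. With $c=m(1-\sigma)\tau$ it follows that

$$[y,Q(x,\theta)y]\ge\frac{c\,\|y\|^2}{\max(1,\theta)}\qquad(x\in S,\ y\in E_n).$$

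The Newton direction is therefore used for all $k\ge1$, and taking $y=\phi_k$ gives

$$\theta_{k+1}=r\|\phi_k\|\le\frac rc\,\frac{s_k}{\|\phi_k\|}\,\max(1,\theta_k).$$

Since $s_k/\|\phi_k\|\to0$, the sequence $\theta_k$ is bounded, and hence tends to $0$. Lemma 1 completes the proof. ∎

**Proof of Theorem 2.**

Let $u=\alpha(1,\dots,1)$, let $v$ be a unit vector orthogonal to $u$, and for small $\varepsilon>0$ put

$$A=I-uu^T+\varepsilon(3vu^T-4uv^T),\qquad q=\frac{3\varepsilon}rv,\qquad y=-\frac ur.$$

Then $\det A=12\varepsilon^2\ne0$, $Au=3\varepsilon v$ and $A^Tu=-4\varepsilon v$. We seek $f=\frac12\|x\|^2+[q,x]+h$, where $h$ has the following data.

| Point | Value | Gradient | Hessian |
|---|---|---|---|
| $0$ | $0$ | $0$ | $D_0=-\alpha^2I$ |
| $I_j$ | $\frac12[(A-I)I_j,I_j]$ | $(A-I)I_j$ | $D_j$ |
| $y$ | $\frac\alpha2\Vert y\Vert^2$ | $\alpha y-q$ | $\alpha I$ |

To define $D_j$, let $P_j$ be the reflection that exchanges $I_j$ and $-u$. The $j$th column of $\alpha P_j$ is $-\alpha u=(A-I)I_j+O(\varepsilon)$. Changing its $j$th row and column by $O(\varepsilon)$, we get a symmetric $D_j$ with

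$$D_jI_j=(A-I)I_j,\qquad\|D_j\|=\alpha+O(\varepsilon),\qquad[u,D_ju]=-\alpha^2+O(\varepsilon).\tag{5}$$

To check (2), first set $\varepsilon=0$ and replace $\rho$ by $\alpha$. The data at $I_j$ become $-\alpha^2/2$ and $-\alpha u$.

- For the pairs $(0,I_j)$ and $(0,y)$, both sides of (2) vanish.
- For $(I_i,I_j)$, the two sides are $0$ and $\alpha/2$.
- For $(y,I_j)$, both sides equal $\alpha(1+\alpha)/(2r)$.

The right side increases strictly with $\rho$. So (2) holds for our $\rho>\alpha$ and all small $\varepsilon$. Lemma 2 supplies $h$, and the eigenvalues of $H$ lie in a compact part of $(1-\rho,1+\rho)$. Thus $f\in\mathcal F_\kappa$.

We next verify the hypotheses of Lemma 3 at the state $(0,1)$. Near it, the first relation in (5) gives

$$Q(x,\theta)I_j=AI_j+\theta^{-1}(D_j-D_0)x.$$

Hence $Q(0,\theta)=A$ and $\Phi(0,\theta)=A^{-1}q=u/r=:\phi$ for all $\theta$ near $1$. Thus $s=0$, $r\|\phi\|=1$ and $\partial\Phi/\partial\theta=0$.

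Put $\zeta=A^{-T}q=-\frac34\phi$, and let $Q'$ be the $x$-derivative of $Q$ along $\phi$. Differentiating $s$, we find

$$\begin{aligned}[\nabla_xs,\phi]&=[\phi+\zeta,H(0)\phi]-[\zeta,Q'\phi]\\&=\tfrac14[\phi,H(0)\phi]+\tfrac34\sum_j[\phi,I_j]\,[\phi,(D_j-D_0)\phi].\end{aligned}\tag{6}$$

The sum is $O(\varepsilon)$ by (5), and $H(0)=(1-\alpha^2)I$. So $\lambda=\frac14+O(\varepsilon)$. Fix $\varepsilon$ so small that Lemma 3 applies, and let $V$ be the set it provides for $\omega=1-\rho$.

It remains to lead all distant starts into $V$. Put $\nu=1+\alpha$, and note that $f=\frac\nu2\|x\|^2$ near $y$. Choose $(\bar x,\bar\theta)\in V$ close to $(0,1)$, and set $\hat x=\bar x+\bar\theta y$. Add to $h$ a bump at $y$ of fixed small radius and slope $-\nu\bar x$. If $(\bar x,\bar\theta)$ is close enough to $(0,1)$, the bound on $\nabla^2h$ is preserved, and $F=f/\nu$ satisfies

$$\nabla F(\hat x)=\hat x-\bar x,\qquad\frac{F(\hat x)-F(\bar x)}{\|\hat x-\bar x\|^2}>\delta,\tag{7}$$

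since the quotient is close to $\frac12$. By the last part of Lemma 2, we may further arrange that $F=\frac12\|x-\hat x\|^2$ near infinity. These changes do not affect $V$. Nor does division by $\nu$, which alters neither $\Phi$ nor $g$.

Apply the algorithm to $F$, with $R=\|x^0-\hat x\|$ large. Then $\phi_0=x^0-\hat x$ and $g(x^0,1)=\frac12-F(\hat x)/R^2>\delta$. So $x^1=\hat x$ and $\theta_1=rR$. The $j$th column of $Q(x^1,\theta_1)$ is $I_j-\nabla F(\hat x)/\theta_1$. Hence, as $R\to\infty$, the Newton direction is used and $\phi_1\to\hat x-\bar x=\bar\theta y$. By (7) the unit step is again accepted, and $(x^2,\theta_2)\to(\bar x,\bar\theta)$. Thus there is $R_0$ such that $(x^2,\theta_2)\in V$ whenever $R\ge R_0$.

A perturbation of $F$ of uniform $C^2$ size $\eta$ changes $x^1$, $Q(x^1,\theta_1)$, the two values of $g$, and $(x^2,\theta_2)$ by $O(\eta)$, uniformly for $R\ge R_0$. For $R_0$ large and $\eta$ small, the last assertion of Lemma 3 therefore applies.

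Finally, the algorithm commutes with the substitution that replaces $F$ by $R_0^{-2}F(\hat x+R_0x)$. For $R_0$ large this is the required function. ∎

**Proof of Theorem 3.**

1) If $\kappa<\kappa_n$, then (4) bounds the symmetric part of $Q$ below by a fixed positive multiple of $I$. So $s_k\ge c\|\phi_k\|^2$, and Lemma 1 gives $\phi_k\to0$ and $\nabla f(x^k)\to0$.

Now let $\psi(t)\to0$ as $t\to\infty$, and suppose that $x^k\not\to z$. Then $\|\nabla f(x^k)\|$ is bounded away from $0$. So is $s_k\ge\|\nabla f(x^k)\|^2/M$, where the inequality holds because only symmetric positive definite matrices are used. Lemma 1 forces $\|\phi_k\|\to\infty$, whence $\theta_k\to0$. But then the same lemma gives $x^k\to z$, a contradiction.

2) There is $\bar\theta\in(0,\infty]$ such that $\psi(t)\to\bar\theta$ along some sequence $t\to\infty$. We shall choose $t_0,t_1,\dots$ from this sequence, as far out as needed, and arrange that $\|\phi_k\|=t_k$. Thus $\theta_k=\psi(t_{k-1})$.

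*The orbit.* Take $u,v$ as before, $G>0$ and a small $\beta>0$. For $k\ge1$ put $\beta_k=2^{-k}\beta$ and

$$x^k=G\beta_k(u+v\cot\beta_k),\qquad w_k=u\cos\beta_{k+1}-v\sin\beta_{k+1}.$$

Then $x^k\to Gv$, the unit vector $w_k$ is orthogonal to $x^{k+1}$, and

$$x^k=x^{k+1}+\ell_kw_k,\qquad\ell_k=\|x^k\|\sin\beta_{k+1}>0.$$

The symmetric matrix

$$Q_k=I-w_kw_k^T+t_k^{-1}\big(x^{k+1}w_k^T+w_k(x^{k+1})^T+\ell_kw_kw_k^T\big)$$

maps $t_kw_k$ to $x^k$. It is positive definite once $t_k\ell_k>\|x^{k+1}\|^2$.

We shall construct $f=\frac12\|x\|^2+h$, with $\|\nabla^2h\|\le\rho$, such that $h=0$ near the closed convex hull of $\{x^k:k\ge1\}$ and

$$\nabla h(x^k+\theta_kI_j)=\theta_k(Q_k-I)I_j\qquad(k\ge1,\ 1\le j\le n).\tag{8}$$

Then $Q(x^k,\theta_k)=Q_k$ and $\phi_k=t_kw_k$. By (1), $g(x^k,1)<0$ for large $t_k$. The exact step leads to $x^{k+1}$ and has $g=\frac12$, so it is admissible. The gradient at the limit is $Gv\ne0$.

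*The function.* Apply Lemma 2 to the values and gradients at $0$ and the $I_j$ in the table above, with $\varepsilon=0$. We obtain $h_0$, with $\sup\|\nabla^2h_0\|<\rho$, which vanishes near $0$ and near infinity. Near $I_j$ it is quadratic, with $\nabla h_0(I_j)=-uu^TI_j$ and with any prescribed Hessian $D_j$ of norm less than $\rho$.

Suppose first that $\bar\theta=\infty$. Take $G=1$ and $D_j=0$. Let $h_k$ be $h_0$ plus bumps at the $I_j$ of radius $\frac14$ and slopes

$$(Q_k-I+uu^T)I_j=O(\beta_k+1/t_k).$$

For small $\beta$ and large $t_k$ we have $\|\nabla^2h_k\|\le\rho$. All the $h_k$ are supported in one fixed annulus. Let the $\theta_k$ grow so fast that the functions $\theta_k^2h_k((x-x^k)/\theta_k)$ have disjoint, locally finite supports, far from the orbit. Their sum $h$ satisfies (8).

Suppose next that $\bar\theta<\infty$. Choose symmetric $D_j$ of norm $O(\bar\theta/G)$ with

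$$D_ju=\frac{\bar\theta}{2G}(uv^T+vu^T)I_j,$$

and fix $G$ so large that $\|D_j\|<\rho$. Put $h_*(x)=\bar\theta^2h_0((x-Gv)/\bar\theta)$, which vanishes near the orbit when $\beta$ is small. Choose the $t_k$ so that $1/t_k\le\beta_k^2$ and $|\theta_k-\bar\theta|\le\beta_k^2$ for $k\ge1$. With constants independent of $k$ and $\beta$, we have

$$x^k+\theta_kI_j=Gv+\bar\theta I_j+G\beta_ku+O(\beta_k^2).$$

Both $\nabla h_*$ at this point and the right side of (8) are equal to

$$-\bar\theta uu^TI_j+\tfrac12\bar\theta\beta_k(uv^T+vu^T)I_j+O(\beta_k^2).$$

Remove the discrepancy by a bump at the point, of radius $G\beta_k/4$ and slope $O(\beta_k^2)$. For small $\beta$ these bumps have disjoint supports, away from the orbit, and $C^2$ norms $O(\beta_k)$. Adding them to $h_*$ gives a $C^2$ function $h$ that satisfies (8) and $\|\nabla^2h\|\le\rho$.

*The start.* Let $x^0=x^1+Rw$, where $w$ is a unit vector orthogonal to $x^1$ and $R$ is large. Add to $h$ a bump at $x^0$ of radius $R/2$ and slope $-x^1$. Its Hessian is $O(1/R)$. Its support can be kept apart from everything above: when $\bar\theta=\infty$ we fix $R$ before $t_0$, and when $\bar\theta<\infty$ the other supports lie in a bounded set independent of the $t_k$.

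Now $\nabla f(x^0)=Rw$ and $f(x^0)=f(x^1)+R^2/2$. Apply the algorithm to $(t_0/R)f$. Then $\|\phi_0\|=t_0$, and the unit step is rejected when $t_0$ is large. The step to $x^1$ is exact, because $\nabla f(x^1)=x^1$ is orthogonal to $w$, and it has $g=\frac12$. The constant factor does not affect the later steps. ∎

**Remarks.**

1. The proof in the report [1] applies its Lemma 1, which needs $\theta_k\to0$, on the ground that $x^{k+1}-x^k\to0$. However, $\theta_{k+1}=r\|x^{k+1}-x^k\|/\gamma_k$. In Theorem 2 the directions are bounded and the steps tend to zero, but $\gamma_k\to0$ and $\theta_k$ has a positive limit.

2. The repair is to restore the factor $\gamma_k$. With $\theta_k=r\|x^k-x^{k-1}\|$, our Lemma 1 gives all the conclusions of Theorem 1 for every $\kappa$, at no additional cost. Increments tied to the last step are traditional in secant methods [7].

3. For a fixed $f\in\mathcal F_\kappa$ and a fixed $x^0$, the original algorithm converges when $r$ is small enough. Choose $\tau$ so that $\|Q-H\|\le\omega/2$ on $S$ for $\theta\le\tau$. As long as $\theta_k\le\tau$, the directions are bounded by a constant $C$, so $r\le\tau/C$ keeps $\theta_k\le\tau$ throughout. Then $s_k\ge\frac\omega2\|\phi_k\|^2$, and Lemma 1 applies. Theorem 2 shows that no choice of $r$ depending only on $n$, $\kappa$ and $\delta$ will do when $\kappa>\kappa_n$.

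4. The proof of Theorem 1 also covers the safeguarded algorithm with $\psi(t)=rt$. For general $\psi$ we make no claim at the single value $\kappa=\kappa_n$.

## Numerical Example

The threshold is low. For the dimensions $2$ and $6$ of the test problems in [1], $\kappa_n$ is about $5.83$ and $2.38$. For $n=100$ it is about $1.22$.

Away from the threshold, one smoothed penalty term is enough to cause failure. Let $n=2$, $r=1$, $\delta\le0.45$, and

$$f(x_1,x_2)=\tfrac12(x_1^2+x_2^2)+p(x_1-x_2-9),$$

where $p$ is smooth and convex, $p(t)=0$ for $t\le1$, and $p'(t)=5t$ for $t\ge2$. The minimizer is the origin. Near the state $x^*=(6,-3)$, $\theta^*=\sqrt5$ we have

$$Q=\begin{pmatrix}1+c&0\\-c&1\end{pmatrix},\qquad c=5+\frac{5(x_1-x_2-9)}\theta.$$

At this state $\phi=(1,2)$, $s=0$ and $\partial\Phi/\partial\theta=0$. The first line of (6), with $\zeta=-\frac32\phi$ and $H(x^*)=I$, gives $\lambda=\frac3{2\sqrt5}-\frac12\approx0.17$. So Lemma 3 applies.

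A unit gradient step on $f/\nu$ leads from $x^*+e$ to this state when $\nabla f(x^*+e)=\nu e$ and $\|e\|^2=5$. Where $p'(t)=5t$, these conditions reduce to

$$\frac{40.5}{(\nu-11)^2}+\frac{4.5}{(\nu-1)^2}=5.$$

The root $\nu\approx13.85$ gives $x^0\approx(7.69,-4.46)$, which lies in that region, and there $g(x^0,1)>0.45$. The root is simple, so nearby states in $V$ can be reached in the same way. Hence, for a suitable $\nu$ near $13.85$, there is an open set of starting points near $(7.69,-4.46)$ from which every run on $f/\nu$ converges to a point near $(6,-3)$.
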